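\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Self-Charging Electrode Structures: Uniqueness Threshold and Maximal Charge in a Phase Field Supercapacitor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topology optimization of supercapacitor electrodes treats the stored charge as a function of the design. We study when this is justified in the steady-state Poisson--Nernst--Planck model of Li, Ji, Zhou and Zhu, on the unit square or cube with constant contact data. Let $\Lambda$ be the ratio of the ionic diffusivities of electrolyte and electrode, and let $\delta$ be the distance of the contact data from equilibrium. For small $\delta$, with the other parameters fixed, every design has a unique steady state if $\delta^2\log\Lambda$ is below one constant, and some design has several if it is above another. Thus the uniqueness threshold has order $(\log\Lambda)^{-1/2}$. Small voltage alone does not give uniqueness: under a concentration difference, and for large $\Lambda$, one design can hold a net charge of either sign at zero voltage. For a depleted or absorbing contact we also bound the stored charge explicitly over all designs. The bound is sharp in the limit where first $\Lambda$ and then the electrode permittivity tend to infinity.
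\end{abstract}

\section{Introduction}
The charge held by a supercapacitor depends strongly on the geometry of its electrodes, which makes the electrodes a natural target for optimal design. Li, Ji, Zhou and Zhu \cite{LJZZ} recently described the geometry by a phase field and maximized the net ionic charge subject to a modified steady-state Poisson--Nernst--Planck (PNP) system. Their existence theorem, sensitivity analysis and algorithm all use a map from designs to states. This map is supplied by \cite[Lemma 2.2]{LJZZ}, which asserts that the state is unique at small applied voltage.

Uniqueness near equilibrium is classical for drift-diffusion systems \cite{Markowich}, as is the convergence of the Gummel iteration there \cite{Kerkhoven}. Without permanent charge, uniqueness results in one dimension are given in \cite{ParkJerome}, and global stability at weak currents in \cite{CIL}. Optimal design needs a smallness condition that is uniform over all designs, and that remains useful when the ratio $\Lambda$ of the two diffusivities is large. The usual energy estimate for the continuity equations loses a factor $\Lambda^{1/2}$. In the opposite direction, the examples of multiple steady states known to us rely on a permanent charge \cite{EisenbergLiu,Mock,Rubinstein} or on steric interactions \cite{Gavish,LinEisenberg}. The model of \cite{LJZZ} has neither.

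In this work, we show that uniqueness for all designs persists up to a distance of order $(\log\Lambda)^{-1/2}$ from equilibrium, and no further. Beyond the threshold we build a thin layer that connects the interior of the cell to one contact for cations and to the other contact for anions. Which species is connected to which contact is decided by the potential difference between two prescribed points. The resulting charge sustains that potential difference, much as in Kelvin's water dropper \cite{Kelvin}. This gives charged steady states at zero voltage, so the uniqueness assertion of \cite[Lemma 2.2]{LJZZ} does not hold as stated. The construction also applies to the classical two-species PNP system with constant permittivity, no permanent charge and one variable diffusivity, for which we know of no earlier example of nonuniqueness. Finally, it identifies the supremum of the stored charge at high contrast.

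Two ingredients have precedents elsewhere. Our logarithmic estimate uses the Cauchy--Schwarz inequality weighted by a potential, a device applied to electrical flows on graphs by Schild, Rao and Srivastava \cite[proof of Proposition 3.2]{SRS}. Our construction accumulates a small bias over many steps. This principle also underlies the singular elliptic measures of \cite{CFK} and the instability of the Liouville property \cite{Lyons}.

Section 2 describes the model and states the results. Section 3 proves the logarithmic sensitivity estimate and uniqueness. Section 4 constructs the designs. Section 5 uses them to produce multiple steady states and nearly maximal charge, and Section 6 concludes.

\section{Model setting}
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. The contacts are the faces $\Gamma_{\rm in}=\{x_1=0\}$ and $\Gamma_2=\{x_1=1\}$, and $\Gamma_1$ is the rest of the boundary. We write $H^1_{d,0}$ for the functions in $H^1(\Omega)$ that vanish on both contacts, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. All equations are understood weakly, with zero flux on $\Gamma_1$.

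\subsection{Phase field model}
For a volume $V_0\in(0,1)$, the admissible designs are
\[
\mathcal A=\Big\{\phi\in W^{1,\infty}(\Omega):\ 0\le\phi\le1,\ \phi|_{\Gamma_{\rm in}}=1,\ \phi|_{\Gamma_2}=0,\ \int_\Omega\phi\dx=V_0\Big\}.
\]
This is the class of \cite{LJZZ}, with the bounds $0\le\phi\le1$ that their algorithm enforces. The diffusivity and permittivity are
\[
D(\phi)=D_m+\phi^p(D_0-D_m),\qquad \epsilon(\phi)=\epsilon_m+\phi^p(\epsilon_0-\epsilon_m),
\]
where $p$ is a positive integer, $0<D_m<D_0$ and $0<\epsilon_0\le\epsilon_m$. With valences $z_1=1$, $z_2=-1$ and a repulsion parameter $\alpha_0\ge0$, the state system is
\begin{equation}\label{PNP}
\left\{\begin{aligned}
&\nabla\cdot\big[D(\phi)(\nabla c_i+z_ic_i\nabla\psi-\alpha_0c_i\nabla\phi)\big]=0&&\text{in }\Omega,\ i=1,2,\\
&-\nabla\cdot(\epsilon(\phi)\nabla\psi)=c_1-c_2&&\text{in }\Omega,\\
&c_i=c^\infty,\quad \psi=0&&\text{on }\Gamma_{\rm in},\\
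&c_i=re^{-\alpha_0}c^\infty,\quad \psi=-U&&\text{on }\Gamma_2.
\end{aligned}\right.
\end{equation}
Here $c^\infty>0$, $r\ge0$ and $U\in\mathbb R$ are constants. The model in \cite{LJZZ} has $r=0$, while hypothesis (H2) of its analysis requires $r>0$. We treat both cases.

A \emph{steady state} is a solution of \eqref{PNP} in $[H^1(\Omega)\cap L^\infty(\Omega)]^3$. Its \emph{charge} is $Q=\int_\Omega(c_1-c_2)\dx$, so the objective $\mathcal J$ of \cite{LJZZ} equals $-Q$. Define
\[
\Lambda=D_0/D_m,\qquad \delta_i=1-re^{-z_iU},\qquad \delta=\max\{|\delta_1|,|\delta_2|\}.
\]
To first order, $\delta_i$ is the drop in the electrochemical potential of species $i$ between the contacts. Equilibrium means $\delta=0$, that is, $r=1$ and $U=0$. Unless stated otherwise, constants may depend on $d,\epsilon_0,\epsilon_m,\alpha_0,c^\infty,p,V_0$. They never depend on $\Lambda$.

\subsection{Main results}
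\begin{Theorem}\label{T1}
\textup{(i)} There is $C_d$, depending only on $d$, such that if
\begin{equation}\label{small}
\delta^2\log\Big(3+C_d\,\frac{e^{\alpha_0}c^\infty}{\epsilon_0}\,\Lambda\Big)\le\frac15,
\end{equation}
then every $\phi\in\mathcal A$ has exactly one steady state. The iterates of the Gummel map \eqref{gummel} converge uniformly to its potential from every continuous initial potential.

\textup{(ii)} There are $\delta_0,C>0$ such that, for all data $(r,U)$ with
\[
\delta\le\delta_0\qquad\text{and}\qquad\delta^2\log\Lambda\ge C,
\]
some $\phi\in\mathcal A$ has two steady states whose charges differ by at least $\delta/C$.
\end{Theorem}

\begin{Theorem}\label{T2}
Let $0\le r<1$. There are $\Lambda_0,U_0,Q_0>0$, depending also on $r$, such that for every $\Lambda\ge\Lambda_0$ a single design $\phi\in\mathcal A$ has at least two steady states at every voltage $|U|\le U_0$. At $U=0$ it has three steady states with charges $0$, $Q$ and $-Q$, where $Q\ge Q_0$.
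\end{Theorem}

Both theorems allow $\alpha_0=0$ and $\epsilon_m=\epsilon_0$, which is the classical PNP system with a variable diffusivity. For $0<r<1$, hypotheses (H1)--(H4) of \cite{LJZZ} hold, so Theorem \ref{T2} contradicts the uniqueness assertion of \cite[Lemma 2.2]{LJZZ}. The argument there continues a branch from equilibrium, but $U=0$ is an equilibrium only when $r=1$.

For the third result, assume $U\ge0$ and $re^U<1$. Let $Q_{\max}$ be the supremum of $Q$ over all $\phi\in\mathcal A$ and all their steady states. Let $\psi^*$ solve
\begin{equation}\label{star}
-\nabla\cdot(\epsilon(\phi)\nabla\psi^*)=c^\infty e^{\alpha_0(\phi-1)}\big(e^{-\psi^*}-re^{U+\psi^*}\big),\qquad \psi^*+Ux_1\in H^1_{d,0},
\end{equation}
and let $Q^*(\phi)$ be the integral of the right-hand side. It does not depend on $\Lambda$.

\begin{Theorem}\label{T3}
Let $U\ge0$ and $re^U<1$, and put
\[
\overline Q=c^\infty\,(e^U-r)\,\big(V_0+e^{-\alpha_0}(1-V_0)\big).
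\]
\begin{itemize}
\item[\textup{(i)}] Every steady state of every $\phi\in\mathcal A$ satisfies $Q\le Q^*(\phi)\le\overline Q$.
\item[\textup{(ii)}] If $d=2$, then $\lim_{\Lambda\to\infty}Q_{\max}=\sup_{\phi\in\mathcal A}Q^*(\phi)$.
\item[\textup{(iii)}] For $d=2$ and $d=3$, $\ \lim_{\epsilon_m\to\infty}\liminf_{\Lambda\to\infty}Q_{\max}=\overline Q$.
\end{itemize}
\end{Theorem}

One might expect both species to equilibrate with the reservoir at $\Gamma_{\rm in}$ as $D_m\to0$. The bound would then contain $2\sinh U$ in place of $e^U-r$. For the data $r=0$, $U=1/2$ of \cite{LJZZ}, the true limit is larger by the factor $(1-e^{-1})^{-1}\approx1.58$.

Theorem \ref{T3} concerns the charge alone. The functional $\mathcal W$ of \cite{LJZZ} adds a nonnegative Ginzburg--Landau energy to $-Q$, so $\mathcal W\ge-\overline Q$. Multiplying $c^\infty,\epsilon_0,\epsilon_m$ by a common factor $s$ multiplies all charges by $s$ and leaves that energy unchanged. Hence $s^{-1}\inf\mathcal W\to-Q_{\max}$ as $s\to\infty$.

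\subsection{Fixed-point formulation}
For a bounded, symmetric, uniformly elliptic coefficient $A$, let $h[A]$ solve $\nabla\cdot(A\nabla h)=0$ with $h=1$ on $\Gamma_{\rm in}$ and $h=0$ on $\Gamma_2$. Then $0\le h[A]\le1$, and $h[A]$ is unchanged when $A$ is multiplied by a positive constant. Set
\[
m(\phi)=c^\infty e^{\alpha_0(\phi-1)},\qquad a(\phi)=e^{\alpha_0(\phi-1)}D(\phi)/D_0.
\]
On $[0,1]$, the function $a$ increases from $e^{-\alpha_0}/\Lambda$ to $1$, and $a(\phi)\ge e^{-\alpha_0}\phi^p$. In the Slotboom variables $c_i=m(\phi)\rho_ie^{-z_i\psi}$, the continuity equations say that
\[
\rho_i=1-\delta_i(1-h_i),\qquad h_i=h[a(\phi)e^{-z_i\psi}].
\]
For any measurable $\bm h=(h_1,h_2):\Omega\to[0,1]^2$, define $\rho_i\ge0$ by the first of these formulas and consider
\begin{equation}\label{PB}
-\nabla\cdot(\epsilon(\phi)\nabla\psi)=f_{\phi,\bm h}(\psi):=m(\phi)\big(\rho_1e^{-\psi}-\rho_2e^{\psi}\big),\qquad\psi+Ux_1\in H^1_{d,0}.
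\end{equation}

We use two standard linear estimates. Let $\epsilon_0\le\epsilon\le\epsilon_m$, let $q\ge0$ be bounded, and let $w\in H^1_{d,0}$ solve $-\nabla\cdot(\epsilon\nabla w)+qw=f+\nabla\cdot F$. Then
\begin{align}
\|w\|_\infty&\le C_S\,\epsilon_0^{-1}(\|f\|_2+\|F\|_4),\label{S}\\
\|w\|_{C^\gamma(\overline\Omega)}&\le C(\|f\|_2+\|F\|_4)\qquad\text{if }q=0.\label{DG}
\end{align}
Here $C_S$ depends only on $d$, while $C$ and $\gamma\in(0,1)$ depend on $d,\epsilon_0,\epsilon_m$. These are the Stampacchia and De Giorgi estimates \cite[Chapter 8]{GT}. The boundary conditions are handled by reflection in the faces of $\Omega$.

\begin{Lemma}\label{LPB}
Let $r,|U|\le L$ and let $\phi:\Omega\to[0,1]$ be measurable. Problem \eqref{PB} has a unique bounded solution $\Psi(\phi,\bm h)$, and
\begin{equation}\label{holder}
\|\Psi(\phi,\bm h)\|_{C^\gamma(\overline\Omega)}\le C\delta,
\end{equation}
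where $C$ depends on $L$ but not on $\phi$ or $\bm h$. The bound on $\|\Psi\|_\infty$ can be taken independent of $\epsilon_m$. Let $\mathcal Q(\phi,\bm h)=\int_\Omega f_{\phi,\bm h}(\Psi(\phi,\bm h))\dx$. If $\phi^0:\Omega\to[0,1]$ is Lipschitz and $\bm k:\Omega\to[0,1]^2$ is measurable, then
\begin{equation}\label{stab}
\|\Psi(\phi,\bm h)-\Psi(\phi^0,\bm k)\|_\infty+|\mathcal Q(\phi,\bm h)-\mathcal Q(\phi^0,\bm k)|\le C\delta\big(\|\bm h-\bm k\|_2+\|\phi-\phi^0\|_4\big),
\end{equation}
where $C$ depends on $L$ and $\phi^0$.
\end{Lemma}
\begin{proof}
We have $|\rho_i-1|\le\delta$. Also $|U|\le C\delta$: this is clear if $\delta>1/2$, and otherwise it follows from $e^{2U}=(1-\delta_2)/(1-\delta_1)$.

Let $\psi_0$ solve \eqref{PB} with zero right-hand side, so that $|\psi_0|\le|U|$ and $|f_{\phi,\bm h}(\psi_0)|\le C\delta$. Let $w_0\in H^1_{d,0}$ solve $-\nabla\cdot(\epsilon(\phi)\nabla w_0)=|f_{\phi,\bm h}(\psi_0)|$. By \eqref{S}, $0\le w_0\le C\delta$. Since $f_{\phi,\bm h}$ is nonincreasing in $\psi$, the functions $\psi_0-w_0$ and $\psi_0+w_0$ are a subsolution and a supersolution. This gives existence and the sup bound, and monotonicity gives uniqueness. Applying \eqref{DG} to $\Psi+Ux_1$ gives \eqref{holder}.

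Put $\psi^0=\Psi(\phi^0,\bm k)$. Reflection and $H^2$ regularity give $\|\nabla\psi^0\|_4\le C\delta$. The difference $w=\Psi(\phi,\bm h)-\psi^0$ solves
\[
-\nabla\cdot(\epsilon(\phi)\nabla w)+qw=\big[f_{\phi,\bm h}(\psi^0)-f_{\phi^0,\bm k}(\psi^0)\big]+\nabla\cdot\big((\epsilon(\phi)-\epsilon(\phi^0))\nabla\psi^0\big)
\]
with $0\le q\le C$. The bracket is at most $C\delta(|\bm h-\bm k|+|\phi-\phi^0|)$ in modulus, so \eqref{S} bounds $w$. The difference of the charges is the integral of the bracket minus $\int_\Omega qw\dx$.
\end{proof}

For $\phi\in\mathcal A$, the steady states therefore correspond to the fixed points of the Gummel map
\begin{equation}\label{gummel}
\mathcal G(\psi)=\Psi\big(\phi,\,(h[a(\phi)e^{-\psi}],\,h[a(\phi)e^{\psi}])\big).
\end{equation}
This map is continuous on $C(\overline\Omega)$, by the energy estimate for $h[\cdot]$ and by \eqref{stab}. Since $\phi$ is Lipschitz, reflection and elliptic regularity give $\psi,\rho_1,\rho_2\in H^2(\Omega)$ at every fixed point. Thus our steady states belong to the class used in \cite{LJZZ}.

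\section{Sensitivity analysis and uniqueness}
\subsection{A logarithmic sensitivity estimate}
We first bound the response of $h[a]$ to a relative change in $a$.

\begin{Lemma}\label{Lsens}
Let $a,\tilde a:\Omega\to[a_-,a_+]$ be measurable, with $a_->0$. Let $0\le f\in L^2(\Omega)$ with $\|f\|_1\le1$, and put $\mathcal L=\log(1+8C_S\|f\|_2\,a_+/a_-)$. Then
\[
\int_\Omega f\,\big|h[\tilde a]-h[a]\big|\dx\le\sqrt{3\mathcal L/8}\;\|\log(\tilde a/a)\|_\infty .
\]
\end{Lemma}
\begin{proof}
We may assume $a_+=1$. Put $\theta=\log(\tilde a/a)$, $a_s=ae^{s\theta}$ and $h_s=h[a_s]$ for $0\le s\le1$. Fix a measurable $\varphi$ with $0\le\varphi\le f$. Let the adjoint state $u\in H^1_{d,0}$ solve $-\nabla\cdot(a_s\nabla u)=\varphi$. By \eqref{S}, $0\le u\le C_S\|f\|_2/a_-$. Differentiating the equation for $h_s$ and testing with $u$ gives
\begin{equation}\label{adj}
\frac{\mathrm d}{\mathrm ds}\int_\Omega\varphi h_s\dx=-\int_\Omega\theta a_s\nabla h_s\cdot\nabla u\dx .
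\end{equation}
Testing the adjoint equation with $\log(1+8u)$ gives
\begin{equation}\label{ent}
\int_\Omega\frac{a_s|\nabla u|^2}{u+1/8}\dx=\int_\Omega\varphi\log(1+8u)\dx\le\mathcal L\|\varphi\|_1 .
\end{equation}
Next test the equation for $h_s$ with $u(1-2h_s)$, and the adjoint equation with $h_s(1-h_s)$. Both functions belong to $H^1_{d,0}$, and we obtain
\[
2\int_\Omega a_su|\nabla h_s|^2\dx=\int_\Omega a_s(1-2h_s)\nabla h_s\cdot\nabla u\dx=\int_\Omega\varphi h_s(1-h_s)\dx\le\frac{\|\varphi\|_1}4 .
\]
The Dirichlet principle with competitor $1-x_1$ gives $\int_\Omega a_s|\nabla h_s|^2\dx\le1$. Hence
\begin{equation}\label{var}
\int_\Omega a_s(u+1/8)|\nabla h_s|^2\dx\le\frac{\|\varphi\|_1+1}8 .
\end{equation}
Apply the Cauchy--Schwarz inequality to \eqref{adj}, using \eqref{ent} and \eqref{var}, and integrate in $s$:
\[
\Big|\int_\Omega\varphi\,(h[\tilde a]-h[a])\dx\Big|\le\|\theta\|_\infty\sqrt{\mathcal L/8}\;\|\varphi\|_1^{1/2}(\|\varphi\|_1+1)^{1/2}.
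\]
Finally take $\varphi_\pm=f\,1_{\{\pm(h[\tilde a]-h[a])>0\}}$ and add the two bounds. Since $\|\varphi_+\|_1+\|\varphi_-\|_1\le1$, we have $\sum_\pm\|\varphi_\pm\|_1^{1/2}(\|\varphi_\pm\|_1+1)^{1/2}\le\sqrt3$.
\end{proof}

\subsection{Contraction of the Gummel map}
\begin{proof}[Proof of Theorem \ref{T1}(i)]
Take $C_d=24C_S^2$. Condition \eqref{small} implies $\delta<1/2$, so $\rho_i\in[1/2,3/2]$ and $e^{|U|}\le\sqrt3$. The constants $-\frac12\log3$ and $\frac12\log3$ are then a subsolution and a supersolution of \eqref{PB}. Thus $\mathcal G$ maps $C(\overline\Omega)$ into the closed set $\mathcal X=\{\psi:e^{|\psi|}\le\sqrt3\}$. It suffices to show that $\mathcal G$ is a contraction on $\mathcal X$.

Let $\psi,\tilde\psi\in\mathcal X$, with associated functions $h_i,\rho_i$ and $\tilde h_i,\tilde\rho_i$. The difference $w=\mathcal G(\psi)-\mathcal G(\tilde\psi)$ solves
\[
-\nabla\cdot(\epsilon(\phi)\nabla w)+qw=m(\phi)\sum_{i=1}^2z_i\delta_i(h_i-\tilde h_i)e^{-z_i\mathcal G(\psi)},
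\]
where $q$ is bounded and $q\ge2m(\phi)\sqrt{\tilde\rho_1\tilde\rho_2}\ge m(\phi)$.

Let $\varphi\ge0$ be bounded with integral $1$, and let $v\in H^1_{d,0}$ solve $-\nabla\cdot(\epsilon(\phi)\nabla v)+qv=\varphi$. Then $v\ge0$. Testing with $\min\{v/s,1\}$ and letting $s\downarrow0$ gives $\int_\Omega qv\dx\le1$. By duality, \eqref{S} gives $\|v\|_2\le C_S/\epsilon_0$. So $f=m(\phi)v$ satisfies $\|f\|_1\le1$ and $\|f\|_2\le C_Sc^\infty/\epsilon_0$.

Apply Lemma \ref{Lsens} to $a(\phi)e^{-z_i\psi}$ and $a(\phi)e^{-z_i\tilde\psi}$, with $a_+/a_-=3e^{\alpha_0}\Lambda$. By \eqref{small}, $\delta^2\mathcal L\le1/5$. Therefore
\[
\Big|\int_\Omega\varphi w\dx\Big|\le\sqrt3\,\delta\sum_{i=1}^2\int_\Omega f|h_i-\tilde h_i|\dx\le\delta\sqrt{9\mathcal L/2}\,\|\psi-\tilde\psi\|_\infty\le\sqrt{9/10}\,\|\psi-\tilde\psi\|_\infty .
\]
Taking the supremum over $\varphi$ gives the same bound for $\|w\|_\infty$.
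\end{proof}

\section{Design method}
Throughout this section $d=2$. Fix two distinct points $P_1=(p_1,0)$ and $P_2=(p_2,0)$ with $p_1,p_2\in(0,1)$, and write
\[
\langle\theta\rangle=\theta(P_1)-\theta(P_2).
\]
Given $\gamma\in(0,1)$, $K\ge1$, a threshold $t_0$ with $|t_0|\le2K$ and a margin $\tau\in(0,1]$, define
\[
\Theta_j=\big\{\theta:\ \|\theta\|_{C^\gamma(\overline\Omega)}\le K,\ \ (2j-1)(\langle\theta\rangle-t_0)\ge\tau\big\},\qquad j=0,1.
\]
These sets are convex and compact in $C(\overline\Omega)$. We seek a single coefficient $A$ such that $h[Ae^{-\theta}]$ is close to the constant $j$ whenever $\theta\in\Theta_j$.

\subsection{An ion-selective layer}
The idea is easiest to see by regarding $h$ as the probability that a diffusing particle exits through $\Gamma_{\rm in}$. We make the particle travel along a ribbon that passes $T$ times between $P_1$ and $P_2$. Each round trip shifts it across the ribbon by a mean amount proportional to $\langle\theta\rangle-t_0$. The total shift, of order at least $\tau T$, exceeds the fluctuation $\sqrt T$ when $\tau^2T$ is large. To keep the particle moving forward, the conductivity must grow exponentially along the ribbon, which costs a contrast $e^{CT}$. The proof implements this with a barrier function.

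\begin{Lemma}\label{Llayer}
There is $C_1\ge80$, depending only on $P_1,P_2,\gamma,K$, with the following property. Let $T\ge C_1/\tau^2$ be an even integer, $\sigma=e^{-7T/\gamma}$ and $\Omega_\sigma=(\sigma,1-\sigma)\times(\sigma,1)$. There is a measurable symmetric matrix field $A$ on $\Omega\setminus\Omega_\sigma$, with eigenvalues in $[e^{-C_1T},e^{C_1T}]$, such that every extension of $A$ to $\Omega_\sigma$ by a bounded measurable scalar function $\ge1$ satisfies
\[
\|h[Ae^{-\theta}]-j\|_2\le\frac{C_1}{\tau^2T}\qquad\text{for all }\theta\in\Theta_j,\ j=0,1.
\]
\end{Lemma}
\begin{proof}
In the four steps below, $C$ depends only on $P_1,P_2,\gamma,K$.

\emph{Step 1 (Define a reference ribbon)}: Let $\chi(\xi)=1$ on the intervals $[2n,2n+1)$, $n\in\mathbb Z$, and $\chi=0$ elsewhere. Let $J'+J=\chi$ with $J(0)=0$. On $[0,T]$ we have $0\le J\le1$, and $J\ge(1-e^{-1})e^{-1}>1/5$ wherever $\chi=0$. Set
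\[
S_0(\xi)=\int_0^\xi J,\qquad S_1(\xi)=\int_0^\xi(1-\chi)J,\qquad W=\frac{\tau T}{40}.
\]
Then $S_1(T)\ge T/10$ and $W\ge2$. We use coordinates $(\xi,\eta)$ and the abbreviation $y=\eta-S_0(\xi)$. The ribbon and its conductivity are
\[
R=\{0<\xi<T,\ |y|<W\},\qquad \widehat A=e^{\xi+\eta+t_0\chi}\diag(1,\chi+\sigma).
\]
Gradients on $R$ are taken in $(\xi,\eta)$. Note that $-T\le\xi+\eta\le3T$ on $R$ and $|R|\le T^2$.

\emph{Step 2 (Fold the ribbon into a strip)}: Let $Z:[0,T]\to(0,1)$ be the continuous function that equals $p_1$ where $\chi=1$ and $p_2$ where $\chi=0$, except on the intervals $(n-\sigma,n+\sigma)$, $1\le n<T$, where it is affine. Define $X_0(y)$ and $X_1(\xi,y)$ by piecewise affine interpolation in $y$ of the values
\[
\begin{array}{c|cccc}y&-W&-1&1&W\\\hline X_0&0&\sigma&1-\sigma&1\end{array}
\qquad\quad
\begin{array}{c|cccc}y&-W&-W+\sigma&W-\sigma&W\\\hline X_1&0&Z(\xi)-\sigma&Z(\xi)+\sigma&1\end{array}
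\]
With $\zeta(\xi)=\min\{\xi/\sigma,1\}$, put
\[
X=(1-\zeta)X_0+\zeta X_1,\qquad \Phi(\xi,\eta)=\big(X(\xi,y),\ \sigma(1-\xi/T)\big).
\]
If $C_1$ is large, then $X$, as a function of $(\xi,y)$, satisfies $\sigma/W\le\partial_yX\le1/\sigma$ and $|\partial_\xi X|\le2/\sigma$. So $\Phi$ is a bi-Lipschitz map of $R$ onto the strip $\Sigma=(0,1)\times(0,\sigma)$. Both $\nabla\Phi$ and its inverse are bounded by a fixed power of $1/\sigma$.

The sides $y=-W$ and $y=W$ are mapped into $\Gamma_{\rm in}$ and $\Gamma_2$. The side $\xi=T$ is mapped onto $\{x_2=0\}$, and the segment $\{\xi=0,\ |y|<1\}$ onto the lower edge of $\Omega_\sigma$. Let
\[
R'=\{(\xi,\eta)\in R:\ \operatorname{dist}(\xi,\mathbb Z)>\sigma,\ |y|<W-\sigma\}.
\]
Then $|R\setminus R'|\le C\sigma T^2$. On $R'$, the point $\Phi(\xi,\eta)$ lies within $2\sigma$ of $P_1$ if $\chi=1$, and within $2\sigma$ of $P_2$ if $\chi=0$.

On $\Sigma$ we define $A$ as the push-forward
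\[
A=\big(\nabla\Phi\,\widehat A\,\nabla\Phi^{\rm T}/|\det\nabla\Phi|\big)\circ\Phi^{-1},
\]
which preserves Dirichlet forms. On the two side strips $\Sigma'=\Omega\setminus(\Omega_\sigma\cup\Sigma)$ we set $A=\sigma^2I$. The eigenvalues of $A$ lie in $[e^{-CT},e^{CT}]$.

\emph{Step 3 (Construct a barrier)}: Let $\theta\in\Theta_j$ and $t=t_0-\langle\theta\rangle$. Then $\tau\le|t|\le4K$, the sign of $t$ is $s=1-2j$, and $|e^t-1|\ge\tau/2$. On $R$ define
\begin{gather*}
B=e^{\xi+\eta+t\chi}\diag(1,\chi),\\
M=|e^t-1|\,S_1(\xi)-sy,\qquad N(\xi)=\int_\xi^T(1-e^{-\xi'})e^{-t\chi(\xi')}\,\mathrm d\xi'.
\end{gather*}
We have $\nabla M=s\,(Je^{t(1-\chi)},-1)$, and hence
\[
B\nabla M=s\,e^{\xi+\eta+t}\,(J,-\chi),\qquad B\nabla N=(e^\eta-e^{\xi+\eta},\,0).
\]
The first components of both fields are Lipschitz and vanish at $\xi=0$. Using $J'+J=\chi$, we find
\[
\nabla\cdot(B\nabla M)=0,\qquad\nabla\cdot(B\nabla N)=-e^{\xi+\eta},\qquad B\nabla M\cdot\nabla M\le2e^{8K}e^{\xi+\eta}.
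\]
Consequently, the nonnegative function
\[
H=\frac{(M-1)_+^2+4e^{8K}N}{(W-1)^2}
\]
satisfies $\nabla\cdot(B\nabla H)\le0$ and has zero flux through $\xi=0$. Thus
\begin{equation}\label{super}
\int_RB\nabla H\cdot\nabla v\ge0\qquad\text{if }0\le v\in H^1(R)\text{ and }v=0\text{ on }\partial R\setminus\{\xi=0\}.
\end{equation}
On the side $y=-sW$ we have $M\ge W$. On the side $\xi=T$ we have $M\ge\tau T/20-W=W$. So $H\ge1$ on these two sides. On $\{\xi=0,\ |y|\le1\}$ we have $M\le1$, so $H$ equals the constant
\[
H_0=\frac{4e^{8K}N(0)}{(W-1)^2}\le\frac C{\tau^2T}.
\]
Also $|\nabla H|\le CT$ on $R$.

We identify functions on $R$ and on $\Sigma$ through $\Phi$, and extend $H$ to $\{x_2>\sigma\}$ independently of $x_2$. The extension is Lipschitz, equals $H_0$ on $\Omega_\sigma$, and satisfies $|\nabla H|\le CT^2/\sigma$ on $\Sigma'$.

\emph{Step 4 (Compare with the solution)}: Put $\widetilde A=Ae^{\theta(P_2)-\theta}$ and $u=|h[Ae^{-\theta}]-j|$. Then $u$ is either $h[\widetilde A]$ or $1-h[\widetilde A]$. It takes values in $[0,1]$, equals $1$ on the contact corresponding to $y=-sW$, and equals $0$ on the other. Therefore $v=(u-H)_+$ vanishes on both contacts and on $\{x_2=0\}$.

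The pull-back of $\widetilde A$ to $R$ is
\[
\widetilde B=e^{\xi+\eta+t\chi+\omega}\diag(1,\chi+\sigma),\qquad\omega=\chi\,\theta(P_1)+(1-\chi)\,\theta(P_2)-\theta\circ\Phi .
\]
We have $|\omega|\le2K$ on $R$, and $|\omega|\le K(2\sigma)^\gamma$ on $R'$. So the entries of the diagonal matrix $\widetilde B^{-1}(B-\widetilde B)^2$ are at most $Ce^{3T}$ on $R$, and at most $Ce^{3T}\sigma^\gamma$ on $R'$. Testing the equation for $u$ with $v$ and using \eqref{super} gives
\[
\mathcal E:=\int_\Omega\widetilde A\nabla v\cdot\nabla v=-\int_\Omega\widetilde A\nabla H\cdot\nabla v\le\int_R(B-\widetilde B)\nabla H\cdot\nabla v-\int_{\Sigma'}\widetilde A\nabla H\cdot\nabla v .
\]
By the Cauchy--Schwarz inequality and $|\Sigma'|\le2\sigma$,
\[
\mathcal E\le\int_R\widetilde B^{-1}(B-\widetilde B)^2\nabla H\cdot\nabla H+\int_{\Sigma'}\widetilde A\nabla H\cdot\nabla H\le CT^4e^{3T}\sigma^\gamma .
\]

On $R_1=R\cap\{\xi<1\}$ we have $\chi=1$, so $\widetilde B\ge C^{-1}e^{-T}I$ there. In the coordinates $(\xi,y)$, which differ from $(\xi,\eta)$ by a bounded shear, $R_1$ is a rectangle and $v$ vanishes at $y=\pm W$. The trace and Poincar\'e inequalities give
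\[
\int_{-1}^1v(0,y)^2\,\mathrm dy\le CT^2\int_{R_1}|\nabla v|^2\le CT^2e^T\mathcal E .
\]
Since $X_0'\le1/2$ on $(-1,1)$, this bounds the trace of $v$ on the lower edge of $\Omega_\sigma$. On $\Omega_\sigma$ we have $\widetilde A\ge e^{-2K}$. Integration along vertical lines therefore yields
\[
\int_{\Omega_\sigma}v^2\dx\le CT^2e^T\mathcal E\le CT^6e^{4T}\sigma^\gamma\le Ce^{-2T}.
\]
Finally, $u\le H_0+v$ on $\Omega_\sigma$ and $|\Omega\setminus\Omega_\sigma|\le3\sigma$. Hence $\|u\|_2\le H_0+Ce^{-T}+\sqrt{3\sigma}\le C/(\tau^2T)$.
\end{proof}

\subsection{Realization by an admissible phase field}
The coefficient $A$ is anisotropic, whereas the model allows only scalar ones. We use the following facts about $G$-convergence of symmetric coefficients with fixed ellipticity bounds.
\begin{itemize}
\item[(G1)] There is a dimensional constant $c$ such that every measurable symmetric matrix field with eigenvalues in $[\lambda_-,\lambda_+]$, $\lambda_->0$, is a $G$-limit of scalar coefficients with values in $[\lambda_-/c,\,c\lambda_+]$. This is the theorem of Marino and Spagnolo \cite{MS}.
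\item[(G2)] $G$-convergence is local, compact and metrizable, and it is implied by convergence almost everywhere. Suppose that $A_n$ $G$-converges to $A$, that $u_n\rightharpoonup u$ in $H^1$, and that $\nabla\cdot(A_n\nabla u_n)$ is bounded in $L^2$. Then $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2$. See \cite[Chapter 1]{Allaire}.
\end{itemize}

Fix $L>0$ and a Lipschitz \emph{background design} $\phi^0:\overline\Omega\to(0,1)$ with $\int_\Omega\phi^0\dx=V_0$. Take $\gamma$ from \eqref{holder}, and let $K\ge1$ bound the right-hand side of \eqref{holder} for all $r,|U|\le L$. For a constant $\bm k\in\{0,1\}^2$, write $\psi_{\bm k}=\Psi(\phi^0,\bm k)$.

\begin{Lemma}\label{Lreal}
There is $C_2$, depending on $L,\phi^0,P_1,P_2$, with the following property. Let $0<\tau\le1$, $|t_0|\le2K$ and $E:=C_2/(\tau^2\log\Lambda)\le1$. Then there is $\phi\in\mathcal A$ such that, whenever $r,|U|\le L$, $\delta E\le\tau$, and $\bm k\in\{0,1\}^2$ satisfies
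\begin{equation}\label{cons}
(2k_i-1)\big(z_i\langle\psi_{\bm k}\rangle-t_0\big)\ge3\tau,\qquad i=1,2,
\end{equation}
the design $\phi$ has a steady state with
\[
\|\psi-\psi_{\bm k}\|_\infty+|Q-\mathcal Q(\phi^0,\bm k)|\le\delta E .
\]
\end{Lemma}
\begin{proof}
\emph{Step 1 (Approximate the layer by designs)}: Let $T$ be the largest even integer with $e^{(2C_1+2)T}\le\Lambda$. If $C_2$ is large, then $T$ is comparable to $\log\Lambda$, it exceeds $C_1/\tau^2$, and it exceeds any constant required below. Take $A$ and $\sigma$ from Lemma \ref{Llayer}, and put $\lambda=e^{-(C_1+1)T}$.

By (G1), on $\Omega\setminus\overline{\Omega_\sigma}$ the field $\lambda A$ is a $G$-limit of scalar coefficients with values in $[1/\Lambda,1]$. These have the form $a(\phi_n)$ with measurable $\phi_n$ taking values in $[0,1]$. On $\Omega_\sigma$ set $\phi_n=\phi^0+s_n$, where the constant $s_n$ is chosen so that $\int_\Omega\phi_n\dx=V_0$. Then $|s_n|\le4\sigma$. So on $\Omega_\sigma$ we have $\frac12\min\phi^0\le\phi_n\le1$ and $a(\phi_n)\ge e^{-\alpha_0}\phi_n^p\ge\lambda$.

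Pass to a subsequence along which $s_n$ converges. By (G2), $a(\phi_n)$ then $G$-converges on $\Omega$ to $\lambda A$, where $A$ is extended to $\Omega_\sigma$ in a way allowed by Lemma \ref{Llayer}.

Each $\phi_n$ is an almost everywhere limit of elements of $\mathcal A$. To see this, mollify and correct the contact values in thin layers. Then restore the volume by a convex combination with a fixed Lipschitz function $\Omega\to[0,1]$ that has the right contact values and a volume larger or smaller than $V_0$. By metrizability we may therefore assume that $\phi_n\in\mathcal A$ and $\|\phi_n-\phi^0\|_4\le2\sigma^{1/4}$, with the same $G$-limit.

\emph{Step 2 (Pass to the limit uniformly in the potential)}: For Lipschitz $\theta$, the functions $u_n=h[a(\phi_n)e^{-\theta}]$ are bounded in $H^1$. Moreover,
\[
\nabla\cdot(a(\phi_n)\nabla u_n)=a(\phi_n)\nabla u_n\cdot\nabla\theta
\]
is bounded in $L^2$. By (G2) we can pass to the limit in the weak formulation, so $u_n\to h[Ae^{-\theta}]$ in $L^2$.

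Since $\Lambda$ is fixed, the energy estimate shows that the maps $\theta\mapsto h[a(\phi_n)e^{-\theta}]$ and $\theta\mapsto h[Ae^{-\theta}]$ are uniformly Lipschitz from bounded subsets of $C(\overline\Omega)$ into $L^2$. Lipschitz functions are dense, so the convergence is uniform on the compact set $\Theta_0\cup\Theta_1$. We fix $\phi=\phi_n$ with $n$ so large that
\begin{equation}\label{select}
\|h[a(\phi)e^{-\theta}]-j\|_2\le\frac{2C_1}{\tau^2T}\qquad\text{for }\theta\in\Theta_j,\ j=0,1.
\end{equation}
This choice does not involve $r$, $U$ or $\bm k$.

\emph{Step 3 (Find a fixed point)}: The set $\mathcal K=\{\psi:\ z_i\psi\in\Theta_{k_i},\ i=1,2\}$ is convex and compact. It contains $\psi_{\bm k}$ by \eqref{cons}. For $\psi\in\mathcal K$, put $h_i=h[a(\phi)e^{-z_i\psi}]$. If $C_2$ is large, then \eqref{stab} and \eqref{select} give
\[
\|\mathcal G(\psi)-\psi_{\bm k}\|_\infty+|\mathcal Q(\phi,\bm h)-\mathcal Q(\phi^0,\bm k)|\le C\delta\Big(\frac1{\tau^2T}+\sigma^{1/4}\Big)\le\delta E\le\tau .
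\]
In particular $|\langle\mathcal G(\psi)\rangle-\langle\psi_{\bm k}\rangle|\le2\tau$. Together with \eqref{cons} and \eqref{holder}, this shows that $\mathcal G(\psi)\in\mathcal K$. Schauder's theorem gives a fixed point in $\mathcal K$, and the last display gives the estimate.
\end{proof}

\section{Examples}
A planar design and its steady states extend to the cube as functions independent of $x_3$, with the same volume and charges. It therefore suffices to construct the examples for $d=2$.

\subsection{Multiple steady states near equilibrium}
\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Take $\delta_0\le1/2$, $L=2$, $\phi^0\equiv V_0$, $p_1=1/4$ and $p_2=1/2$.

\emph{Step 1 (Linearize the four candidate states)}: Put
\[
\ell^2=\frac{\epsilon(V_0)}{2m(V_0)},\qquad\beta(x)=\frac{\sinh(x/\ell)}{\sinh(1/\ell)},\qquad b_{\bm k}=\frac{\delta_2(1-k_2)-\delta_1(1-k_1)}2 .
\]
The function $\psi_{\bm k}$ depends only on $x_1$. By \eqref{holder}, it satisfies $-\ell^2\psi_{\bm k}''=b_{\bm k}-\psi_{\bm k}+O(\delta^2)$. The maximum principle gives
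\begin{align}
\psi_{\bm k}&=b_{\bm k}-b_{\bm k}\,\beta(1-x_1)-(b_{\bm k}+U)\,\beta(x_1)+O(\delta^2),\notag\\
\mathcal Q(\phi^0,\bm k)&=2m(V_0)\,(2b_{\bm k}+U)\int_0^1\beta\dx+O(\delta^2).\label{Qlin}
\end{align}
Let $2\mu_0=\beta(3/4)-\beta(1/2)$ and $2\mu_1=\beta(1/2)-\beta(1/4)$. Since $\beta$ is increasing and strictly convex, $\mu_0>\mu_1>0$. Using $U=(\delta_1-\delta_2)/2+O(\delta^2)$, we obtain
\[
\langle\psi_{\bm k}\rangle=t_{\bm k}+O(\delta^2),\qquad t_{\bm k}=\mu_{k_1}\delta_1-\mu_{k_2}\delta_2 .
\]

\emph{Step 2 (Select two states)}: We compute
\[
\max\{|t_{(1,0)}|,|t_{(0,1)}|\}=\frac{\mu_0+\mu_1}2|\delta_1-\delta_2|+\frac{\mu_0-\mu_1}2|\delta_1+\delta_2|=|t_{(1,1)}|+(\mu_0-\mu_1)\delta .
\]
Let $\bm k\in\{(1,0),(0,1)\}$ attain the maximum, and put $\tau=(\mu_0-\mu_1)\delta/12$. For small $\delta_0$,
\[
|\langle\psi_{\bm k}\rangle|\ge|\langle\psi_{(1,1)}\rangle|+6\tau .
\]
The identity $t_{\bm k}-t_{(1,1)}=-2(\mu_0-\mu_1)b_{\bm k}$ shows that $|b_{\bm k}|\ge\delta/2$, whereas $b_{(1,1)}=0$. By \eqref{Qlin}, after decreasing $\delta_0$, we have $|\mathcal Q(\phi^0,\bm k)-\mathcal Q(\phi^0,(1,1))|\ge c\delta$ for some constant $c>0$.

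Let $i$ be the index with $k_i=0$. After exchanging $P_1$ and $P_2$ if necessary, $z_i\langle\psi_{\bm k}\rangle<0$. Set $t_0=-|\langle\psi_{(1,1)}\rangle|-3\tau$. Then $|t_0|\le|\langle\psi_{\bm k}\rangle|\le2K$, and both $\bm k$ and $(1,1)$ satisfy \eqref{cons}.

If $\delta^2\log\Lambda$ exceeds a sufficiently large constant, then $E\le\min\{1,\tau/\delta,c/3\}$. Lemma \ref{Lreal} gives one design with two steady states whose charges differ by at least $c\delta/3$.
\end{proof}

\subsection{Charge storage at zero voltage}
Suppose $U\ge0$ and $re^U<1$, and let $\phi^0$ be any background design. Then $\psi_{(1,0)}$ is the solution $\psi^*$ of \eqref{star} for $\phi^0$.

This function is not constant on the edge $\{x_2=0\}$. For $U>0$, it takes different values at the two corners. For $U=0$, it vanishes at the corners and solves
\[
-\nabla\cdot(\epsilon(\phi^0)\nabla\psi^*)+q\psi^*=m(\phi^0)(1-r)>0
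\]
with a bounded $q\ge0$. The strong maximum principle, applied after reflection, makes it positive in $\Omega$ and on the open edge. In both cases we can choose $P_1,P_2,\tau,t_0$ so that
\begin{equation}\label{choice}
\langle\psi_{(1,0)}\rangle\ge4\tau,\qquad0<\tau\le1,\qquad t_0=0 .
\end{equation}
These choices do not depend on $\Lambda$, and $\bm k=(1,0)$ satisfies \eqref{cons}.

\begin{proof}[Proof of Theorem \ref{T2}]
Take $\phi^0\equiv V_0$ and $L=1$, and make the choices \eqref{choice} at $U=0$. At this voltage $\psi_{(0,1)}=-\psi_{(1,0)}$. By \eqref{S}, both functions depend continuously on $U$ in $C(\overline\Omega)$. Hence there is $U_0\in(0,1]$ such that both $(1,0)$ and $(0,1)$ satisfy \eqref{cons} for $|U|\le U_0$. For large $\Lambda$, Lemma \ref{Lreal} gives a single design with two steady states at each such voltage. They are distinct, because $\langle\psi\rangle\ge\tau$ for one and $\langle\psi\rangle\le-\tau$ for the other.

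Now let $U=0$. By Hopf's lemma,
\[
Q^*(\phi^0)=\epsilon(V_0)\big((\psi^*)'(0)-(\psi^*)'(1)\big)>0 .
\]
For large $\Lambda$, the first steady state has charge $Q\ge Q_0:=Q^*(\phi^0)/2$. The symmetry $(c_1,c_2,\psi)\mapsto(c_2,c_1,-\psi)$ gives a steady state of charge $-Q$. Finally, $\psi=0$ is a fixed point of $\mathcal G$, with $c_1=c_2$ and zero charge.
\end{proof}

\subsection{Maximal charge storage}
\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Step 1 (Bound the charge of every steady state)}: Here $d$ is $2$ or $3$. The assumptions give $\delta_1,\delta_2>0$, so every steady state has $\rho_1\le1$ and $\rho_2\ge re^U$. By comparison, $w=\psi^*-\psi\ge0$. Let $f=c_1-c_2$, and let $f^*$ be the right-hand side of \eqref{star}.

Test the equation $-\nabla\cdot(\epsilon(\phi)\nabla w)=f^*-f$ with $\min\{w/s,1\}$ and let $s\downarrow0$. This gives $\int_{\{w>0\}}(f^*-f)\dx\ge0$. On $\{w=0\}$ we have $f^*\ge f$ pointwise. Thus $Q\le Q^*(\phi)$.

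The constant $-U$ is a subsolution of \eqref{star}, so $f^*\le m(\phi)(e^U-r)$. By convexity, $m(\phi)\le c^\infty(\phi+e^{-\alpha_0}(1-\phi))$. Integration proves (i).

\emph{Step 2 (Let $\Lambda\to\infty$)}: Let $d=2$, $\phi\in\mathcal A$ and $0<s<1$. Then $\phi^0=(1-s)\phi+sV_0$ is a background design. Lemma \ref{Lreal} and \eqref{choice} give $\liminf_{\Lambda\to\infty}Q_{\max}\ge Q^*(\phi^0)$. By \eqref{stab}, with the roles of $\phi$ and $\phi^0$ exchanged, $Q^*(\phi^0)\to Q^*(\phi)$ as $s\to0$. Together with (i), this proves (ii).

\emph{Step 3 (Let $\epsilon_m\to\infty$)}: For small $s>0$, choose $\phi_s\in\mathcal A$ depending only on $x_1$, with $\phi_s=1$ for $x_1\le s$ and $\phi_s<1$ for $x_1>s$. We can arrange that $\phi_s\to1_{\{x_1<V_0\}}$ in $L^1$ as $s\to0$.

By Lemma \ref{LPB}, the corresponding $\psi^*$ and $f^*$ are bounded independently of $s$ and $\epsilon_m$. Testing \eqref{star} with $\psi^*+U\min\{x_1/s,1\}$ gives
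\[
\int_\Omega\epsilon(\phi_s)|\nabla\psi^*|^2\dx\le\epsilon_0U^2/s+C,
\]
with $C$ independent of $s$ and $\epsilon_m$. As $\epsilon_m\to\infty$, the coefficient $\epsilon(\phi_s)$ tends to infinity uniformly on $\{x_1\ge2s\}$. Since $\psi^*=-U$ on $\Gamma_2$, it follows that $\psi^*\to-U$ in $L^2$ on that set. Therefore
\[
\liminf_{\epsilon_m\to\infty}Q^*(\phi_s)\ge(e^U-r)\int_\Omega m(\phi_s)\dx-Cs .
\]
The right-hand side tends to $\overline Q$ as $s\to0$. With (i) and (ii), this proves (iii) for $d=2$. The case $d=3$ follows from (i) and the extension of planar steady states.
\end{proof}

\section{Conclusion}
On the unit square or cube, the phase field PNP model of \cite{LJZZ} has a single-valued charge on all admissible designs within a distance of order $(\log\Lambda)^{-1/2}$ from equilibrium, and this order is optimal. Past the threshold, a thin layer can use the current through the cell to separate cations from anions. For $U\ge0$ and $re^U<1$, such layers approach the universal bound $\overline Q$ on the charge at high contrast, even at zero voltage.

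We have not computed the constants in the constructions, so we make no claim of nonuniqueness at the ratio $\Lambda=50$ used in the simulations of \cite{LJZZ}. Our designs have fine structure and intermediate phase values, and we do not claim that they minimize the functional with a fixed Ginzburg--Landau penalty. The best constant in the threshold and the dynamical stability of the charged states remain open.

\end{document}
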